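# Limits of Complexity Reduction in Robust POMDPs When Nature's Selections Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Robust Partially Observable Markov Decision Process (RPOMDP), nature selects each period's transition distribution from an ambiguity set. Rasouli and Saghafian showed that this set can be replaced by its vertices when the decision maker has no direct information about the selections. We study a decision maker who observes them.

For finite horizons and polytopic ambiguity sets given by their vertices, we prove that comparing the optimal value with a threshold, to accuracy $2^{-K}$ with $K$ in binary, is coNEXP-complete. Under deterministic policies, the problem is complete for alternating exponential time with polynomially many alternations. Both lower bounds hold with a fixed number of states, two actions, two signals, and a time-varying ambiguity set that is a line segment shared by all states. If only the two endpoints are kept, the problems lie in EXP and NEXP, respectively.

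We also bound the number of distributions that must be kept. Under randomized policies, exponentially many always preserve the value exactly. Under deterministic policies, doubly exponentially many can be necessary.

*Key words:* Robust dynamic decision-making; Ambiguity; Convex hull equivalence; Deterministic policies; Computational complexity.

## 1. Introduction

In an RPOMDP, a decision maker ("DM") controls a system whose state he cannot see, while an adversary ("nature") selects its transition distributions. Rasouli and Saghafian (2018) classify the DM by what he learns about these selections. A *perfect* DM observes them, and an *absolutely imperfect* DM receives no direct information about them. The perfect DM is the simpler case in their dynamic programming analysis.

They propose two ways to reduce the complexity of RPOMDPs: (a) replacing the ambiguity set by its vertices, and (b) restricting the DM to deterministic policies. The first rests on their *convex hull equivalence* theorem, which assumes an absolutely imperfect DM. Some such assumption is needed. A perfect DM who guesses a hidden coin is always right if its bias lies in $\{0,1\}$, but can be held to probability $1/2$ if it lies in $[0,1]$.

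One could still hope that another finite set of distributions, or another algorithm, makes the perfect DM's problem as tractable as the problem on the vertices. We show that this hope fails at high accuracy, unless exponential complexity classes collapse. Table 1 summarizes the results. Here AEXP(poly) denotes alternating exponential time with polynomially many alternations. It contains NEXP, coNEXP, $\mathrm{NEXP}^{\mathrm{NP}}$, and every further level of that hierarchy.

**Table 1.** Comparing the optimal value with a threshold, to accuracy $2^{-K}$ with $K$ in binary.

| Policies | Vertices only, or absolutely imperfect DM (standard bounds) | Perfect DM and convex ambiguity set (this paper) |
|---|---|---|
| Randomized | in EXP | **coNEXP-complete** |
| Deterministic | in NEXP | **AEXP(poly)-complete** |

There are two sources of difficulty. The first is that one observed probability can commit nature to an exponentially long string, namely its binary expansion. The DM can check any digit of this string in polynomially many periods. The second is that a deterministic policy also commits the DM to an exponentially long string, namely his actions after all of his possible private signals. Because he observes nature's selections, these commitments can alternate.

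The same ideas give an unconditional result. Under deterministic policies, there are instances with horizon polynomial in $n$ whose value cannot be preserved by fewer than $2^{2^n-1}$ distributions. At the accuracy these instances require, a uniform grid is essentially the best possible reduction. Under randomized policies, exponentially many distributions always suffice.

The lower bounds have three restrictions. They concern exact or very accurate solutions. They use a single selection for all states, so they do not cover ambiguity sets that factor across states. Finally, they assume that nature does not observe the state.

Section 2 reviews related work, and Section 3 gives the model. Section 4 states the complexity results, Section 5 studies the size of reduced ambiguity sets, and Section 6 concludes. The appendix contains the proofs.

## 2. Literature

Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis 1987). This remains true when nature picks one hidden model from a finite list (Brice et al. 2026; see also Bovy et al. 2026). For polytopic ambiguity sets that factor across state-action pairs, Latha et al. (2026) reduce RPOMDPs to games played on the vertices. They conclude that the finite-horizon problem is PSPACE-hard and decidable. PSPACE-hardness is the strongest published lower bound we know for finite-horizon RPOMDPs with history-dependent policies.

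Bovy et al. (2024) study how assumptions on nature change the value. Suilen and Pérez (2026) prove undecidability for a hidden, static, coupled selection over an infinite horizon. Osogami (2015) and Nakao et al. (2021) develop algorithms for a DM who learns the selected distributions. Hardness for NEXP and $\mathrm{NEXP}^{\mathrm{NP}}$ is known for teams of separately informed agents (Bernstein et al. 2002, Goldsmith and Mundhenk 2007). Our model has a single DM with perfect recall.

Several ingredients of our proofs are classical.

- Coding exponentially long strings by real numbers goes back to Fischer and Rabin (1974). Berman (1980) showed that the theory of real addition is complete for AEXP(poly). A related source of NEXP-hardness is the work of McKenzie and Wagner (2007) on circuits over sets of numbers.
- Locating an error by bisection is standard in refereed games (see, e.g., Feige and Kilian 1997).
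- Our conversion of signed matrices into stochastic ones follows Turakainen (1969).
- Our upper bounds use the sequence form (Koller et al. 1994) and promised continuation values (Abreu et al. 1990).

## 3. The Model

Bold letters denote sets, and $x_{1:t}$ denotes $(x_1,\dots,x_t)$.

### 3.1. Preliminary Definitions

**Definition 1 (Instance).** An instance has finite sets $\mathbf S,\mathbf A,\mathbf Y,\mathbf O$ of states, actions, DM's signals and nature's signals. It has an initial state $s_1$, a dummy signal $y_0$, and a terminal utility $u:\mathbf S\to[-1,1]$. For each period $t=1,\dots,T$, it lists a signal kernel $Q_t(o\mid s,a,y)$ and transition kernels $P_t^1,\dots,P_t^d$ of the form $P(s',y'\mid s,a)$. All data are rational and listed explicitly, so the horizon is effectively unary.

Let $\Delta$ be the probability simplex in $\mathbb R^d$. For $x\in\Delta$, let $P_t^x$ be the corresponding mixture of the $d$ kernels. When $d=2$, we identify $\Delta$ with $[0,1]$. Given a nonempty set $\mathbf G\subseteq\Delta$, period $t$ proceeds as follows.

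1. The DM chooses $a_t$.
2. Nature receives $o_t\sim Q_t(\cdot\mid s_t,a_t,y_{t-1})$ and selects $x_t\in\mathbf G$.
3. The pair $(s_{t+1},y_t)$ is drawn from $P_t^{x_t}(\cdot\mid s_t,a_t)$.
4. The DM observes $x_t$ and $y_t$.

This describes a perfect DM. An absolutely imperfect DM observes only $y_t$. Nature's options never depend on the past, so the ambiguity is strongly independent in the sense of Rasouli and Saghafian (2018).

A policy $\sigma$ of the DM maps his past actions and observations to distributions on $\mathbf A$. A policy $\psi$ of nature maps each $o_{1:t}$ to a point of $\mathbf G$. Each pair of policies generates finitely many plays. Define
$$V^R(\mathbf G)=\sup_\sigma\inf_\psi E^{\sigma,\psi}[u(s_{T+1})].$$
Define $V^D(\mathbf G)$ in the same way, with $\sigma$ deterministic. Both values are nonincreasing in $\mathbf G$.

**Definition 2 (Value Problems).** The input is an instance, a rational number $c$, and a positive integer $K$ in binary. The *randomized value problem* is to accept if $V^R(\Delta)\ge c+2^{-K}$ and reject if $V^R(\Delta)\le c$. Either answer is allowed otherwise. The *deterministic value problem* is the same with $V^D$.

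Our reductions run in polynomial time and always produce one of the two specified cases.

**Definition 3 (Elementary Instance).** An instance is *elementary* if $d=|\mathbf A|=|\mathbf Y|=2$ and $|\mathbf S|\le n_0$. Here $n_0$ is an absolute constant fixed by the constructions in the appendix.

### 3.2. The Impact of Nature's Information

**Definition 4 (Types of Nature).** Nature is *absolutely imperfect* if $o_t$ is constant, *action-observing* if $o_t=a_t$, and *equally informed* if $o_t=(a_t,y_{t-1})$.

The last two types are both *perfect adversarial* in the terminology of Rasouli and Saghafian (2018). Their Theorem 8 states that deterministic policies are optimal against such a nature. Under the ex ante criterion used here and in their Definition 9, that statement needs a further hypothesis.

**Example 1 (Randomization against an Action-Observing Nature).** The DM privately sees a fair coin and chooses $a\in\{0,1\}$. Nature sees $a$ and selects the bias $x$ of a bit $b$. The utility is $a(1-2b)$ after heads and $b$ after tails.

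Suppose the DM plays $1$ after tails and randomizes evenly after heads. He then earns $\frac14(1-2x)+\frac12x=\frac14$. A deterministic policy earns at most $0$, because nature can always set $x$ equal to the action that the policy prescribes after heads.

We therefore treat $V^R$ and $V^D$ separately.

## 4. Computational Complexity

### 4.1. Finite Ambiguity Sets

We first record the standard bounds that serve as our benchmark.

**Theorem 1 (Finite Sets and Rounding).**

*(a) Let $\mathbf G$ be a finite list of rational points. Then $V^R(\mathbf G)$ can be computed in time polynomial in $(|\mathbf G||\mathbf A||\mathbf Y||\mathbf O|)^T$ and the bit size of the data. The inequality $V^D(\mathbf G)\ge c$ can be verified nondeterministically in such time. The same bounds, with $|\mathbf G|=d$, hold for an absolutely imperfect DM facing all of $\Delta$.*

*(b) Suppose every point of $\mathbf G$ is within $\ell_1$-distance $\delta$ of some point of $\mathbf G'$. Then $V(\mathbf G')\le V(\mathbf G)+T\delta$ for both $V=V^R$ and $V=V^D$.*

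Let $\mathbf G_L$ consist of the points of $\Delta$ whose coordinates are multiples of $1/L$. Part (b) gives
$$V(\Delta)\le V(\mathbf G_L)\le V(\Delta)+Td/L. \tag{1}$$
If $K$ were written in unary, the two value problems would thus lie in EXP and NEXP. High accuracy is essential to the results below.

### 4.2. Randomized Policies

**Theorem 2 (Complexity under Randomized Policies).** *The randomized value problem is coNEXP-complete. Hardness holds for elementary instances with $c=0$, for each of the three types of nature in Definition 4.*

The equally informed case is notable. The two players then share a belief, and the usual Bellman recursion on beliefs is valid. On the two endpoints of the segment, this recursion can be evaluated depth-first in polynomial space. On the whole segment, evaluating it is coNEXP-hard, although the belief has fixed dimension.

### 4.3. Deterministic Policies

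**Theorem 3 (Complexity under Deterministic Policies).** *The deterministic value problem is AEXP(poly)-complete. Hardness holds for elementary instances with $c=0$, both when nature is absolutely imperfect and when she is action-observing.*

Restricting the policy space therefore makes the problem harder, unless AEXP(poly) equals coNEXP. The lower bounds in both theorems also apply to the exact question of whether the value is positive.

## 5. Reducing the Ambiguity Set

Under randomized policies, a weak form of the vertex reduction survives.

**Theorem 4 (Reduction under Randomized Policies).**

*(a) Every instance has a set $\mathbf G\subseteq\Delta$ with $V^R(\mathbf G)=V^R(\Delta)$ and*
$$|\mathbf G|\le M:=T\prod_{t=1}^T\big(|\mathbf O|^t+|\mathbf A|^t|\mathbf Y|^t\big).$$

*(b) Unless EXP $=$ NEXP, no exponential-time algorithm takes an elementary instance and a binary $K$ and lists a rational set $\mathbf G\subseteq\Delta$ with $V^R(\mathbf G)\le V^R(\Delta)+2^{-K}$.*

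For fixed action and signal sets, $M=2^{O(T^2)}$. Exponential growth cannot be avoided.

**Example 2 (Matching a Target).** The DM names an integer $0\le j<2^n$, one bit at a time. An action-observing nature selects $x$. The DM then chooses a sign and earns $\pm(x-j2^{-n})$. By Lemma 1 in the appendix, this is an elementary instance with $T=n+2$, up to scaling. Its value is $0$, and a finite set preserves this value only if it contains all $2^n$ targets.

Under deterministic policies, even the weak form fails.

**Theorem 5 (Reduction under Deterministic Policies).** *Let nature be absolutely imperfect or action-observing. For every $n\ge1$, there is an elementary instance of size polynomial in $n$ and a number $\varepsilon_n=2^{-2^n-n^{O(1)}}$ with the following property. Every $\mathbf G\subseteq[0,1]$ with $V^D(\mathbf G)<V^D([0,1])+\varepsilon_n$ satisfies*
$$|\mathbf G|\ \ge\ 2^{2^n-1}=\varepsilon_n^{-1+o(1)}.$$

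By (1), a uniform grid with $O(T/\varepsilon_n)$ points achieves this accuracy. The exponent $1$ is therefore optimal, even when the reduced set is tailored to the instance.

## 6. Conclusions

When the DM observes nature's selections, the interior of a single segment can make the difference between exponential time and coNEXP-hardness. With deterministic policies, the problem becomes hard for the entire exponential hierarchy.

Two questions remain. Our upper bounds use the gap $2^{-K}$, and we do not prove matching upper bounds for exact comparison. We also do not know whether the lower bounds persist when nature observes the state.

## References

Abreu, D., Pearce, D. and Stacchetti, E. (1990), 'Toward a theory of discounted repeated games with imperfect monitoring', *Econometrica* **58**(5), 1041–1063.

Berman, L. (1980), 'The complexity of logical theories', *Theoretical Computer Science* **11**(1), 71–77.

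Bernstein, D. S., Givan, R., Immerman, N. and Zilberstein, S. (2002), 'The complexity of decentralized control of Markov decision processes', *Mathematics of Operations Research* **27**(4), 819–840.

Bovy, E. M., Probine, C., Suilen, M., Topcu, U. and Jansen, N. (2026), 'On the complexity gap between POMDPs and multi-environment POMDPs', arXiv:2610.15010.

Bovy, E. M., Suilen, M., Junges, S. and Jansen, N. (2024), 'Imprecise probabilities meet partial observability: Game semantics for robust POMDPs', arXiv:2405.04941.

Brice, L., Cano, F., Chatterjee, K., Henzinger, T. A. and Muroya, S. (2026), 'Multi-environment POMDPs with finite-horizon objectives', arXiv:2605.07537.

Feige, U. and Kilian, J. (1997), 'Making games short', *Proceedings of STOC*.

Fischer, M. J. and Rabin, M. O. (1974), 'Super-exponential complexity of Presburger arithmetic', *SIAM-AMS Proceedings* **7**, 27–41.

Goldsmith, J. and Mundhenk, M. (2007), 'Competition adds complexity', *Advances in Neural Information Processing Systems* **20**.

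Koller, D., Megiddo, N. and von Stengel, B. (1994), 'Fast algorithms for finding randomized strategies in game trees', *Proceedings of STOC*.

Latha, D., Reji, D., Žikelić, Đ. and Krishna, S. (2026), 'Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games', arXiv:2610.26568.

McKenzie, P. and Wagner, K. W. (2007), 'The complexity of membership problems for circuits over sets of natural numbers', *Computational Complexity* **16**(3), 211–244.

Nakao, H., Jiang, R. and Shen, S. (2021), 'Distributionally robust partially observable Markov decision process with moment-based ambiguity', *SIAM Journal on Optimization* **31**(1), 461–488.

Osogami, T. (2015), 'Robust partially observable Markov decision process', *Proceedings of ICML*.

Papadimitriou, C. H. and Tsitsiklis, J. N. (1987), 'The complexity of Markov decision processes', *Mathematics of Operations Research* **12**(3), 441–450.

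Papadimitriou, C. H. and Yannakakis, M. (1986), 'A note on succinct representations of graphs', *Information and Control* **71**(3), 181–185.

Rasouli, M. and Saghafian, S. (2018), 'Robust partially observable Markov decision processes', Working paper, version of June 13, 2018.

Suilen, M. and Pérez, G. A. (2026), 'The complete computational complexity of discounted robust Markov decision processes', arXiv:2612.22698.

Turakainen, P. (1969), 'Generalized automata and stochastic languages', *Proceedings of the American Mathematical Society* **21**(2), 303–309.

## Appendix A. Upper Bounds

Write $h_t=(a_1,y_1,\dots,a_t,y_t)$ and
$$U(x_{1:T},h_T,o_{1:T})=\sum_{s_{2:T+1}}u(s_{T+1})\prod_{t=1}^TQ_t(o_t\mid s_t,a_t,y_{t-1})\,P_t^{x_t}(s_{t+1},y_t\mid s_t,a_t).$$
This number is computable by matrix multiplication, and $|U|\le1$. For finite $\mathbf G$ we use two best-response recursions.

*The DM's best response.* The game is finite and has perfect recall. A randomized policy of nature is therefore equivalent to a *plan*, that is, a function $r\ge0$ with $r(\emptyset)=1$ and
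$$\sum_{x_t}r(x_{1:t},o_{1:t})=r(x_{1:t-1},o_{1:t-1}). \tag{2}$$
Define
$$B_r(x_{1:T},h_T)=\sum_{o_{1:T}}r(x_{1:T},o_{1:T})\,U(x_{1:T},h_T,o_{1:T}),$$
$$B_r(x_{1:t-1},h_{t-1})=\max_{a_t}\sum_{x_t,y_t}B_r(x_{1:t},h_t). \tag{3}$$
By the minimax theorem, $V^R(\mathbf G)=\min_rB_r(\emptyset)$.

*Nature's best response.* A deterministic policy of the DM assigns a table $\mathbf Y^{t-1}\to\mathbf A$ to each $x_{1:t-1}$. Let $W(x_{1:T},o_{1:T})$ be the sum of $U$ over $y_{1:T}$, with the actions read from the $T$ tables along $x_{1:T}$. Set
$$W(x_{1:t-1},o_{1:t-1})=\sum_{o_t}\min_{x_t}W(x_{1:t},o_{1:t}). \tag{4}$$
The policy guarantees exactly $W(\emptyset)$.

**Proof of Theorem 1.** (a) The sequence form computes the value of a finite zero-sum game with perfect recall by a linear program. Its size is polynomial in the numbers of move sequences of the two players and the bit size of the payoffs (Koller et al. 1994). This gives the bound for $V^R$. For $V^D$, guess the tables and evaluate (4).

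Against a fixed policy of an absolutely imperfect DM, expected utility is affine in each selection $\psi(o_{1:t})$ separately. Vertices therefore suffice, which is the convex hull equivalence. The same algorithms then apply.

(b) Choose a map $\rho:\mathbf G\to\mathbf G'$ that moves each point by at most $\delta$. Given a policy $\sigma'$ for $\mathbf G'$, let $\sigma$ apply $\rho$ to the observed selections and then follow $\sigma'$. This preserves determinism.

For any $\psi$, couple the plays under $(\sigma,\psi)$ and $(\sigma',\rho\circ\psi)$ period by period. Their states, actions and signals agree except with probability at most $T\delta/2$. The expected utilities differ by at most $T\delta$. ∎

**Proof of Theorem 4(a).** First let $\mathbf G$ be finite, and let $r$ be an optimal plan. Fix a node $\xi=x_{1:t-1}$. For each $x\in\mathbf G$, form the vector
$$v_x=\Big(\big(r(\xi x,o_{1:t})\big)_{o_{1:t}},\ \big(B_r(\xi x,h_t)\big)_{h_t}\Big).$$
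Its dimension is $D_t=|\mathbf O|^t+|\mathbf A|^t|\mathbf Y|^t$. By Carathéodory's theorem for cones, $\sum_xv_x=\sum_x\lambda_xv_x$ for some $\lambda\ge0$ with at most $D_t$ nonzero entries.

Multiply $r$ by $\lambda_x$ on the whole subtree rooted at $\xi x$. Inside this subtree, (2) is preserved and $B_r$ is multiplied by $\lambda_x$, by positive homogeneity. At $\xi$, the choice of $\lambda$ preserves (2) and every sum in (3). Hence the new plan is also optimal.

Apply this operation from the root downward. The resulting plan uses at most $D_1\cdots D_t$ nodes at depth $t$, and thus at most $M$ distinct selections. So every finite $\mathbf G$ has a subset of size at most $M$ with the same randomized value.

Now take such a subset of $\mathbf G_L$ for each $L$, and write it as an $M$-tuple. A subsequence of these tuples converges. Let $\mathbf G^*$ be the set of entries of the limit. Theorem 1(b) and (1) give $V^R(\mathbf G^*)\le V^R(\Delta)$. Monotonicity gives the reverse inequality. ∎

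**Proof of membership in Theorem 2.** Let $L=Td\,2^{K+1}$. Points of $\mathbf G_L$ have exponentially many bits. Guess a subset $\mathbf G\subseteq\mathbf G_L$ of size at most $M$, and compute $V^R(\mathbf G)$. This takes exponential time by Theorem 1(a).

If $V^R(\Delta)\le c$, then (1) and the preceding proof show that some guess has value at most $c+2^{-K-1}$. If $V^R(\Delta)\ge c+2^{-K}$, no guess does. ∎

**Proof of membership in Theorem 3.** With the same $L$, it suffices by (1) to decide whether $V^D(\mathbf G_L)\ge w_0:=c+2^{-K}$. For $t=1,\dots,T$, do the following.

1. Existentially choose a table $\mathbf Y^{t-1}\to\mathbf A$ and numbers $w_t(o_{1:t})$ such that $\sum_{o_t}w_t(o_{1:t})\ge w_{t-1}(o_{1:t-1})$ for all $o_{1:t-1}$.
2. Universally choose $x_t\in\mathbf G_L$.

Accept if $W(x_{1:T},o_{1:T})\ge w_T(o_{1:T})$ for all $o_{1:T}$.

Suppose a policy guarantees $w_0$. The existential player then wins by using its tables and $w_t(o_{1:t})=\min_{x_t}W(x_{1:t},o_{1:t})$.

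Conversely, a winning existential strategy defines a deterministic policy. Because $w_t$ is chosen before $x_t$, backward induction in (4) gives $W(x_{1:t},o_{1:t})\ge w_t(o_{1:t})$ everywhere. Hence $W(\emptyset)\ge w_0$.

Let $D$ be a common denominator of the instance data. All values of $W$ are multiples of $1/(D(LD^2)^T)$, and have absolute value at most $(|\mathbf O||\mathbf Y|)^T$. The guesses can thus be limited to exponentially many bits. The procedure runs in exponential time with $2T$ quantifier blocks. ∎

## Appendix B. Tools for the Lower Bounds

### B.1. Programs

A *program* has finitely many *modes*, an initial mode, and real *registers* that start at zero. It runs a fixed sequence of steps of four kinds.

- **Act.** The DM chooses a bit.
- **Toss.** A bit is drawn, with a rational bias depending on the step and mode. The DM sees it.
- **Announce.** Nature selects $x$, and a bit is drawn that equals $1$ with probability $x$. The DM sees $x$ and the bit.
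- **Write.** Nature selects $x$, which the DM sees. It is copied into a register, possibly a dummy one, determined by the step and mode.

After a step of the first three kinds, the step, mode and bit determine a new mode and a rational affine update of the registers. The payoff is a rational affine function of the registers, determined by the final mode.

Formally, every step has an action $a$, a selection $x$ and a signal $y$. The signal is the drawn bit in toss and announce steps, and is $0$ otherwise. Moves that have no effect on the program are *idle*. The policies we construct set their own idle moves to $1$ and ignore those of the opponent.

**Lemma 1 (Realization).** *For each type of nature in Definition 4, a program can be converted in polynomial time into an instance with $d=|\mathbf A|=|\mathbf Y|=2$. Under every pair of policies, the expected utility is $\kappa$ times the expected payoff, where $\kappa>0$ has polynomial bit size. The number of states depends only on the numbers of modes and registers.*

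*Proof.* Add a register that always equals $1$. Represent a configuration by a row vector with one block per mode, holding the registers in the current mode's block and zeros elsewhere. Let $D$ be its dimension. The initial vector $v_0$ is a unit vector, say in coordinate $i_0$. The payoff is given by a column vector $f$.

There are matrices $M_t(a,y,x)$ that map each configuration to its successor, multiplied by the probability of $y$. They are affine in $x$: in an announce step only the probability depends on $x$, and in a write step only the update does.

Let $B$ be a positive integer bounding the absolute entries of $f$ and of these matrices at $x=0,1$. Use states $(i,e)\in\{1,\dots,D\}\times\{\pm1\}$, start in $(i_0,1)$, and set
$$P_t^x\big((j,e'),y\mid(i,e),a\big)=\frac1{4D}\Big(1+\frac{ee'M_t(a,y,x)_{ij}}B\Big),\qquad u(j,e)=\frac{ef_j}B.$$
These kernels are stochastic and affine in $x$. Multiplying by $e'$ and summing over $e'$ gives $eM_t(a,y,x)_{ij}/(2DB)$.

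Fix the actions, selections and signals. The sum over state paths of probability times utility is then $\kappa\,v_0M_1\cdots M_Tf$, where $\kappa=B^{-1}(2DB)^{-T}$. Both players' information consists only of actions, selections and the signals $y_t$. The claim follows by summing over these sequences. ∎

A *counter* is a pair of registers holding a number $J$ and its square. Adding a constant $g$ is an affine update, since $(J+g)^2=J^2+2gJ+g^2$. A counter can therefore add or subtract an integer whose bits arrive one at a time.

### B.2. Succinct Formulas

Let $N=2^n$, with $n$ in unary. A *presentation* of a formula $\Phi$ is an explicit 3-CNF $\chi$ on a bit string $w$. Fixed fields of $w$ give the signs and variable indices of a clause. The formula $\Phi$ is the conjunction of the clauses described by strings that satisfy $\chi$. Literals may repeat within a clause.

We use two standard hard problems.

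**(F1)** Satisfiability is NEXP-hard for presented formulas in variables $\omega_0,\dots,\omega_{N-1}$ with three literals per clause. This is succinct 3SAT (Papadimitriou and Yannakakis 1986), with the describing circuit written as a 3-CNF.

**(F2)** Truth is AEXP(poly)-hard for presented sentences
$$\exists\alpha^0\,\forall\omega^0\cdots\exists\alpha^{k-1}\,\forall\omega^{k-1}\ \Phi. \tag{5}$$
Here $k$ is a power of two given in unary, and each block has $N$ Boolean variables. Each clause has three existential literals and one universal literal.

To obtain (F2), let the blocks supply the choices of an alternating machine in its successive phases. Acceptance is a deterministic exponential-time predicate of these blocks. Put its Cook–Levin tableau in a last existential block. Universal variables then occur only in the two-literal clauses that copy them into the tableau.

Repeat existential literals as needed. Replace each clause without a universal literal by its two extensions with a fixed universal variable and its negation. Pad the blocks and their number. The resulting clauses can be recognized in polynomial time, and encoding the recognizer's gates gives $\chi$.

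A program can check a clause with a bounded number of modes and registers. Suppose $\chi$ has $C$ clauses. To *transmit a clause*, a player sends strings $w^1,\dots,w^C$ by act or announce steps. The mode checks whether $w^h$ satisfies the $h$-th clause of $\chi$. Two counters, used alternately, compare consecutive strings as integers. One register accumulates
$$F=\#\{\text{failed checks}\}+\sum_{h<C}(w^h-w^{h+1})^2.$$
Thus $F$ is a nonnegative integer, and it vanishes exactly when all strings agree and satisfy $\chi$. The transmitted clause is the one described by $w^1$. Its signs are stored in the mode, and its indices are fed into counters.

### B.3. Auditing a Digit

Let $\{z\}$ denote the fractional part of $z$, and $\|z\|$ its distance to the nearest integer. For $\omega\in\{0,1\}^N$, $x\in[0,1]$ and $0\le j<N$, put
$$\operatorname{enc}(\omega)=\sum_{i<N}\omega_i2^{-i-1}+2^{-N-1},\qquad \operatorname{dec}(x)_j=\mathbb 1\big[\{2^jx\}\ge\tfrac12\big],\qquad \eta=\frac{2^{-N}}{4N}.$$

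Suppose $x$ is in a register, $j$ is in a counter, and a bit $b$ is in the mode. The *audit* of the claim $\operatorname{dec}(x)_j=b$ runs as follows.

1. Set $p=x$, $q=\frac12$ and $i=0$. The counter holds $j-i$ throughout.
2. For $\ell=n-1,\dots,0$, nature writes $z$, and the DM then chooses a bit. Bit $0$ sets $q:=z$. Bit $1$ sets $p:=z$ and $i:=i+2^\ell$.
3. Nature announces a bit $\beta$.
4. Using two act steps, the DM either *declines*, with score $0$, or takes one of the scores
$$2p-q-\beta,\qquad -(2p-q-\beta),\qquad |p-b|-\tfrac12-(j-i)^2.$$

Since $|p-b|$ equals $p$ or $1-p$ according to the mode, all scores are affine in the registers. No score exceeds $2$.

At level $\ell$, we assign the *indices* $i$, $i+2^\ell$ and $i+2^{\ell+1}$ to $p$, $z$ and $q$. When $x=\operatorname{enc}(\omega)$, nature is *truthful* if she writes $\{2^mx\}$ at index $m$ and finally announces $\omega_i$ with certainty.

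**Lemma 2 (Audit).**

*(a) If $x=\operatorname{enc}(\omega)$ and nature is truthful, every score is at most $\frac12$. If also $\omega_j=b$, every score is at most $0$.*

*(b) If $\operatorname{dec}(x)_j\ne b$, the DM has a deterministic strategy that scores at least $\eta$ on every play.*

*Proof.* (a) The initial values $p=x$ and $q=\frac12=\{2^Nx\}$ are correct. At the end, therefore, $p=\{2^ix\}$ and $q=\{2^{i+1}x\}$. Hence $2p-q-\beta=0$ and $|p-\omega_i|\le\frac12$. The last score is at most $\frac12$, is negative if $i\ne j$, and is nonpositive if $i=j$ and $\omega_j=b$.

(b) Put $\theta_m=m2^{m-N}/(8N)$. Call a value $v$ at index $m$ *accurate* if $\|v-2^mx\|\le\theta_m$. At each level, the DM uses the following rule.

- If $z$ is inaccurate, he chooses $0$.
- If $z$ is accurate and $q$ is inaccurate, he chooses $1$.
- If both are accurate, he chooses the half of $[i,i+2^{\ell+1})$ containing $j$.

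Under this rule, $p$ is always accurate. Once $q$ is inaccurate, it stays inaccurate. Until then, the current interval contains $j$.

Suppose the final $q$, whose index is $i+1$, is inaccurate. Since $\beta$ is an integer,
$$|2p-q-\beta|\ge\|q-2p\|>\theta_{i+1}-2\theta_i=\frac{2^{i+1-N}}{8N}\ge\eta.$$
One of the first two scores is then at least $\eta$.

Otherwise $i=j$, and the initial $q$ was accurate. Thus $\|2^Nx-\frac12\|\le\frac18$, which gives $\|2^Nx\|\ge\frac38$. Since $j<N$, the point $\{2^jx\}$ is at distance at least $\frac38\,2^{j-N}$ from each of $0$, $\frac12$ and $1$.

Now $p\in[0,1]$ is accurate and $\theta_j\le\frac18\,2^{j-N}$. So $p$ lies on the same side of $\frac12$ as $\{2^jx\}$, at distance at least $\frac14\,2^{j-N}\ge\eta$ from $\frac12$. Because $\operatorname{dec}(x)_j\ne b$, the last score is at least $\eta$. ∎

## Appendix C. Lower Bounds

Each program below has polynomially many steps, constants of polynomial bit size, and a bounded number of modes and registers. Lemma 1 therefore turns it into an elementary instance. Each gap is at least $2^{-N-\mathrm{poly}}$, so a suitable $K$ has polynomially many bits.

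### C.1. Hardness in Theorem 2

Given a formula $\Phi$ as in (F1), use the following program.

1. Nature writes $x$.
2. The DM transmits a clause.
3. Nature announces two bits that select one of its three literals, with the fourth outcome selecting the first literal. Say the selected literal is true exactly when $\omega_j=b$.
4. The claim $\operatorname{dec}(x)_j=b$ is audited. The payoff is $0$ if the DM declines, and is his score minus $F$ otherwise.

*Action-observing or equally informed nature.* Suppose $\omega$ satisfies $\Phi$. Nature writes $\operatorname{enc}(\omega)$, selects a true literal whenever $F=0$, and is truthful in the audit. By Lemma 2(a), the payoff is at most $0$ on every play, both when $F=0$ and when $F\ge1$. Hence $V^R(\Delta)\le0$.

Suppose $\Phi$ is unsatisfiable. The DM transmits, with $F=0$, a clause falsified by $\operatorname{dec}(x)$. Whichever literal is selected, Lemma 2(b) gives him at least $\eta$. Hence $V^R(\Delta)\ge\kappa\eta$. Call this deterministic strategy $\sigma^*$.

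*Absolutely imperfect nature.* Call the act steps in the transmission and in step 2 of the audit *queries*, and let $H$ be their number. Replace each query as follows.

The DM first uses two act steps either to bet on a value of the next bit or to abstain. Nature then announces that bit, and the program uses it in place of the DM's choice. A correct bet adds $1$ to the final payoff, and an incorrect bet subtracts $1$.

If $\Phi$ is satisfiable, let nature draw the query bits independently and uniformly, announcing each with $x\in\{0,1\}$. She knows these bits and can otherwise play as before. Each bet has mean zero, and the remaining payoff is at most $0$. This is a finite mixture of her policies, so against any $\sigma$ one of them yields at most $0$.

If $\Phi$ is unsatisfiable, put $\epsilon=2^{-H-1}\eta$. The DM follows $\sigma^*$ as long as the query bits agree with its choices. During this time, at query $h\in\{1,\dots,H\}$, he bets on a disagreement with probability $2^h\epsilon$ and otherwise abstains. After the first disagreement, he always abstains and finally declines.

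Nature's selections form a fixed sequence, so the announced bits are independent of the DM's randomization. Condition on all these bits. If the first disagreement occurs at query $h$, his expected payoff is
$$\epsilon\Big(2^h-\sum_{g=1}^{h-1}2^g\Big)=2\epsilon.$$
If there is no disagreement, it is at least $\eta-\epsilon(2^{H+1}-2)=2\epsilon$. Hence $V^R(\Delta)\ge2\kappa\epsilon$.

For each type of nature, unsatisfiability thus reduces to the randomized value problem. ∎

**Proof of Theorem 4(b).** Run the supposed algorithm with accuracy $2^{-K-1}$. Its output has exponential length, so Theorem 1(a) evaluates it in exponential time. This decides the randomized value problem on elementary instances. By Theorem 2, coNEXP $\subseteq$ EXP, and hence EXP $=$ NEXP. ∎

### C.2. Hardness in Theorem 3

Consider a sentence (5). Number the existential variables $\alpha_0,\dots,\alpha_{kN-1}$, block by block. The program privately gives the DM one *role*. He is the *holder* of $\alpha_j$ with probability $1/(2kN)$ for each $j$, and the *auditor* of block $r$ with probability $1/(2k)$ for each $r$.

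Roles are assigned gradually, which keeps the number of modes bounded. For $r=0,\dots,k-1$, round $r$ has three parts.

1. If the DM has no role, a toss makes him a holder with probability $1/(2k-2r)$. Failing that, a second toss makes him an auditor with probability $1/(2k-2r-1)$. For a new holder, $n$ fair tosses choose an index $j$ in block $r$, which is stored in three counters. For a new auditor, $r$ is stored in a counter. All unused tosses return $0$.
2. The DM chooses a bit. A new holder who chooses $0$ *quits*, and his final payoff is $0$. In every other case the bit has no effect.
3. Nature writes a number $x^r$. It is stored only for a new auditor.

The roles have the stated probabilities, and each role corresponds to exactly one sequence of toss outcomes. After the last round, the program continues.

4. Nature transmits a clause. Its existential literals have indices $j_1,j_2,j_3$ and signs $e_1,e_2,e_3\in\{\pm1\}$. Let $\nu$ be the number of negative signs. Its universal literal concerns position $j_4$ of block $r_4$, and is *false* when that variable equals $b$.
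5. The DM reports integers $g_1,g_2,g_3\in[-kN,kN)$ in two's complement. A holder of $\alpha_j$ who has not quit receives
$$N\sum_{m=1}^3\Big(e_m\mathbb 1[g_m=0]-(j-j_m-g_m)^2\Big).$$
6. An audit is run. For the auditor of block $r$, it concerns the claim $\operatorname{dec}(x^r)_{j_4}=b$. He receives $(\nu+F)/k+R_r$. Here $R_r=0$ if he declines, and otherwise $R_r$ is his score minus $2(r-r_4)^2$.

Part 5 does not affect auditors, and part 6 does not affect holders. The mode detects whether $g_m=0$, and counters supply all the squares.

For integers $\delta,g$ and a sign $e$, we have
$$e\,\mathbb 1[g=0]-(\delta-g)^2\le e\,\mathbb 1[\delta=0],\quad\text{with equality at }g=\delta. \tag{6}$$
Suppose the holder of $\alpha_j$ quits exactly when $\alpha_j=0$, and fix the transmitted strings. By (6), the payoff averaged over roles is at most
$$\frac1{2k}\Big(\sum_{m=1}^3e_m\alpha_{j_m}+\nu+F+\sum_rR_r\Big). \tag{7}$$
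Equality holds when every remaining holder reports $g_m=j-j_m$. The quantity $\sum_me_m\alpha_{j_m}+\nu$ is the number of true existential literals in the clause.

**Lemma 3 (Correctness).** *Let nature be absolutely imperfect or action-observing.*

*(a) Suppose the existential player wins (5) when every universal block must belong to $\operatorname{dec}(\mathbf G)$. Then $V^D(\mathbf G)\ge\kappa\eta/(2k)$.*

*(b) If (5) is false, then $V^D([0,1])\le0$.*

*Proof.* (a) The DM interprets each $x^r$ as $\omega^r=\operatorname{dec}(x^r)$. In round $r$, he computes $\alpha^r$ from a winning strategy. A new holder of $\alpha_j$ plays that variable's value. All other actions before part 5 are $1$.

Holders report $g_m=j-j_m$. The auditor of block $r$ uses Lemma 2(b) if $r=r_4$ and $\operatorname{dec}(x^r)_{j_4}\ne b$. Otherwise he declines.

Fix a policy of nature. On all plays in which the DM has not quit, she sees the same history through part 4, and so makes the same selections. These determine one assignment $(\alpha,\omega)$ satisfying $\Phi$. They also determine one distribution of the transmitted strings, common to all roles that have not quit. The holder of $\alpha_j$ follows this common history until his decision, so he quits exactly when $\alpha_j=0$.

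The expected payoff is therefore the average of (7) over the transmitted strings, with each $R_r$ replaced by its conditional mean. The number of true existential literals, $F$, and all the $R_r$ are nonnegative. For each choice of strings, one of three cases occurs.

- $F\ge1$.
- An existential literal is true.
- The clause belongs to $\Phi$ and its universal literal is true, so $R_{r_4}\ge\eta$.

In each case, (7) is at least $\eta/(2k)$.

(b) Fix a deterministic policy $\sigma$. We construct a sequence of selections that uses no signals, and is therefore available to both types of nature.

Suppose the selections before part 2 of round $r$ have been fixed. Each holder in block $r$ then has a unique history. His action under $\sigma$ defines the value of his variable, and these values form $\alpha^r$. Nature obtains $\omega^r$ from a winning universal strategy and writes $x^r=\operatorname{enc}(\omega^r)$.

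The final assignment falsifies a clause of $\Phi$. Nature transmits it with $F=0$, using only selections in $\{0,1\}$.

The auditor of block $r_4$ also has a unique history, because his tosses are fixed and all announcements are certain. Nature computes his successive choices from $\sigma$ and answers them truthfully. Lemma 2(a) gives $R_{r_4}\le0$. For every other auditor, the penalty is at least $2$ and the score is at most $2$, so $R_r\le0$.

No existential literal is true. Hence (7) is at most $0$. ∎

Taking $\mathbf G=[0,1]$ in Lemma 3 reduces (F2) to the deterministic value problem. This completes the proof of Theorem 3. ∎

### C.3. Proof of Theorem 5

Take $k=2$. Write $\alpha$ for the first existential block, $\omega$ for the first universal block, and $\gamma$ for the second existential block. Let $\Phi$ consist of the unit clauses $\neg\gamma_0$ and $\gamma_{N-1}$, padded as in (F2), together with
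$$\neg\gamma_{i+1}\vee\gamma_i\vee\alpha_i\vee\omega_i,\qquad \neg\gamma_{i+1}\vee\gamma_i\vee\neg\alpha_i\vee\neg\omega_i\qquad(0\le i<N-1).$$
This formula has a presentation of size polynomial in $n$.

The sequence $\gamma$ must rise from $0$ to $1$. It can do so between positions $i$ and $i+1$ exactly when $\alpha_i\ne\omega_i$. Thus a satisfying $\gamma$ exists exactly when $\alpha$ and $\omega$ differ in one of their first $N-1$ positions.

The universal player wins by choosing $\omega=\alpha$. By Lemma 3(b), $V^D([0,1])\le0$.

Now suppose $|\mathbf G|<2^{N-1}$. Some $\alpha$ then differs from every member of $\operatorname{dec}(\mathbf G)$ within the first $N-1$ positions. By Lemma 3(a),
$$V^D(\mathbf G)\ge\varepsilon_n:=\kappa\eta/4=2^{-2^n-n^{O(1)}}.$$
Hence $V^D(\mathbf G)<V^D([0,1])+\varepsilon_n$ forces $|\mathbf G|\ge2^{2^n-1}$. ∎
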